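\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\R}{\mathcal{R}}
\newcommand{\GB}{\mathbb{B}}
\newcommand{\den}[1]{\llbracket #1 \rrbracket}
\newcommand{\myif}{\ \mathbf{if}\ }
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\pth}{\mathsf{path}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\nf}{\mathsf{nf}}
\newcommand{\ret}{\mathsf{ret}}

\begin{document}

\title{Relative Completeness and Its Limits for Program Equivalence
Proofs using LCTRSs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ciob\^ac\u{a}, Lucanu and Buruian\u{a} gave sound proof systems for full
and partial simulation between programs whose semantics are logically
constrained term rewriting systems (LCTRSs). We prove completeness
theorems for both notions. They hold for finite top-most LCTRSs with
integers, relative to the validity of first-order constraints that may
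mention execution traces.

For full simulation, replacing the Boolean guard of their system by a
measure gives a sound and complete system under arbitrary
nondeterminism. We also determine the power of the Boolean guard: if on
each input one of the two programs has at most one result, it proves
exactly the simulations with linear slowdown.

For partial simulation, we find a sharp threshold in the ordinal heights
of the terminating execution trees of the simulating language. The
Boolean guard is complete if these heights are bounded by an ordinal
below $\omega^2$, as they are under finite branching. With the bound
$\omega^2$, there is a language for which no sound system is complete
relative to first-order arithmetic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

For $n\ge0$, the calls \texttt{f(n)}, \texttt{F(n,0,0)} and
\texttt{C(n)} in Figure~\ref{fig:sum} all return $0+1+\dots+n$. The first
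uses a stack, the second an accumulator and the third a closed formula.
The rewrite rules in the figure describe their executions.

\begin{figure}[t]
\hrule
\begin{verbatim}
int f(int n) { return n == 0 ? 0 : n + f(n-1); }
int F(int n, int i, int a) { return i > n ? a : F(n, i+1, a+i); }
int C(int n) { return n * (n+1) / 2; }
\end{verbatim}
\[
\begin{array}{l@{\qquad}l}
f(n,s)\to f(n-1,n::s)\myif n>0 & F(n,i,a)\to F(n,i+1,a+i)\myif i\le n\\
f(0,s)\to\ret(0,s) & F(n,i,a)\to\ret(a,[\,])\myif i>n\\
\ret(a,i::s)\to\ret(i+a,s) & C(n)\to\ret(n(n+1)/2,[\,])
\end{array}
\]
\caption{\label{fig:sum}Three summation programs. The first two are the
running example of~\cite{CLB}. Each rule abbreviates a bounded, positive
number of steps of the language IMP used there.}
\hrule
\end{figure}

Ciob\^ac\u{a}, Lucanu and Buruian\u{a}~\cite{CLB} derive such
equivalences from the rewrite rules, as simulations in both directions.
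A program $P$ is \emph{fully simulated} by $Q$, written $P\prec Q$, if
every result of $P$ is matched by a result of $Q$. In a \emph{partial
simulation} $P\preceq Q$, the program $Q$ may diverge instead. Their
proofs are circular: a goal, or a helper goal called a
\emph{circularity}, becomes available as a hypothesis once a Boolean
guard records progress.

The main theorems of~\cite{CLB} state that these proofs are sound, and
no converse is given. The authors prove $f\prec F$, report that
$F\prec f$ is out of reach, and leave for future work the termination
argument that it seems to need. The actual boundary lies elsewhere.

\emph{Case 1.} The simulation $F\prec f$ does have a proof with Boolean
guards. It is enough to let $f$ take two steps for each step of $F$.

\emph{Case 2.} The simulation $C\prec F$ has no such proof, whatever
circularities and helper symbols are used. The reason is that $F$ is
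slower than $C$ by more than a constant factor.

\emph{Our solution.} We attach a measure to each goal and use the
measure as the guard. The systems of~\cite{CLB} are the case in which
all measures are zero, so one analysis covers both the old and the new
systems. Throughout, languages are finite top-most LCTRSs with
integers. Completeness is relative, in the sense of Cook~\cite{Cook}, to
the validity of constraints over a signature extended with symbols for
traces.

\emph{Contributions.}
\begin{enumerate}
\item With measures, the system for full simulation is sound and
  complete, with no restriction on nondeterminism. Two circularities,
  read off from the syntax of the goal and the base cases, always
  suffice (Theorems~\ref{thm:sound} and~\ref{thm:complete}).
\item A proof of full simulation with Boolean guards implies more than
  is claimed in~\cite{CLB}: each run of length $n$ is matched within
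  $k(n+1)$ steps, where $k$ is the search bound of the rules. The
  converse holds, with the same $k$, if on each input one of the
  programs has at most one result. Without this hypothesis, we
  characterize provability when the right-hand language is finitely
  branching (Theorem~\ref{thm:bool}).
\item For partial simulation, Boolean guards are complete if the
  right-hand language has height at most $\omega\cdot d$ for some
  $d\in\mathbb{N}$. For some language of height $\omega^2$, no sound
  system is complete relative to arithmetic (Theorem~\ref{thm:height}).
\item Over computable models, quantifier-free circularities prove a
  partial simulation exactly when the simulating runs can be computed,
  which can fail under binary branching. For finitely branching
  right-hand languages, a reduction to full simulation removes this
  obstacle (Theorem~\ref{thm:plain}).
\end{enumerate}
Measures and sequential alignment, which give the first contribution,
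are known techniques (see Section~\ref{sec:related}). To our knowledge,
the exact characterizations and the threshold are new.

\emph{Organization.} Sections~\ref{sec:lctrs} and~\ref{sec:sim} define
LCTRSs and simulations. Section~\ref{sec:systems} presents the proof
systems and the completeness theorem for full simulation.
Section~\ref{sec:bool} treats Boolean guards and
Section~\ref{sec:partial} partial simulation. Section~\ref{sec:related}
discusses related work and Section~\ref{sec:concl} concludes. The proofs
are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:examples} works
out Case~1.

\section{LCTRSs}
\label{sec:lctrs}

We fix a sorted signature $\Sigma$ and a $\Sigma$-model $M$ with nonempty
carriers. As in~\cite{CLB}, $\Sigma$ may contain builtins, constructors
and \emph{axiomatized symbols}, which are total functions defined by
constrained equations. We only require $M$ to contain the Booleans and
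the integers with addition, subtraction and order. A \emph{constraint}
is a first-order formula with equality, and $\models\phi$ means that
every valuation $\rho$ into $M$ satisfies $\phi$.

\begin{definition}[Language]
A \emph{language} is a finite top-most LCTRS: a finite set $\R$ of rules
$l\to r\myif\psi$, where $l$ and $r$ are terms of a sort of
configurations. Its transitions are the pairs $\rho(l)\to\rho(r)$ with
$\rho\models\psi$.
\end{definition}

Variables of $r$ and $\psi$ need not occur in $l$, so a configuration
may have infinitely many successors. A language is \emph{deterministic}
if every configuration has at most one successor, and \emph{finitely
branching} if every configuration has finitely many. A configuration
without successors is \emph{terminal}. A path from $p$ is
\emph{complete} if it ends in a terminal configuration, which is then a
\emph{result} of $p$. We say that $p$ \emph{diverges} if some infinite
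path starts in $p$.

\emph{Trace symbols.} Let $l_i\to r_i\myif\psi_i$ be the rules of $\R$,
with variables $\bar z_i$. We add a sort of traces, with constructors
$\sy{nil}$ and $c_i(\bar z_i,t)$, and three symbols:
\begin{gather*}
\len(\sy{nil})=0,\qquad \len(c_i(\bar z_i,t))=1+\len(t),\\
\pth(x,\sy{nil},y)\Leftrightarrow x=y,\qquad
\pth(x,c_i(\bar z_i,t),y)\Leftrightarrow
  x=l_i\land\psi_i\land\pth(r_i,t,y),\\
\nf(x)\Leftrightarrow\textstyle\bigwedge_i
  \lnot\exists\bar z_i.\,(x=l_i\land\psi_i).
\end{gather*}
The recursions are structural, so, evaluated on values, these equations
define total functions. By induction on $n$, we have $p\to^np'$ iff
$\pth(p,t,p')$ holds for some $t$ with $\len(t)=n$. The symbol $\nf$
tests for terminal configurations.

One proof also uses finite lists of tuples with their membership
predicate $\sy{mem}$. From now on, $\Sigma$ and $M$ include all these
symbols. They affect neither the configurations nor the transitions.

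\section{Simulations}
\label{sec:sim}

We fix a left language $\R_L$ and a right language $\R_R$. The sort of
a configuration determines which language $\to$, $\pth$ and $\nf$ refer
to. A \emph{simulation formula} $\gamma$ has the form
$P\prec Q\myif\phi$ or $P\preceq Q\myif\phi$, where $P$ and $Q$ are left
and right configuration terms. Its set of \emph{instances} is
$\den\gamma=\{(\rho(P),\rho(Q))\mid\rho\models\phi\}$.

We also fix a finite set $B$ of such formulae, the \emph{base cases}.
The set $\GB$ of their instances must consist of pairs of terminal
configurations. We say that $q$ \emph{matches} $p'$ \emph{in $\ell$
steps} if $q\to^\ell q'$ for some $q'$ with $(p',q')\in\GB$.

\begin{definition}[Full and Partial Simulation~\cite{CLB}]
The formula $P\prec Q\myif\phi$ is \emph{valid} if, for each instance
$(p,q)$ and each result $p'$ of $p$, $q$ matches $p'$. The formula
$P\preceq Q\myif\phi$ is \emph{valid} if, for all such $p,q,p'$, $q$
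matches $p'$ or $q$ diverges.
\end{definition}

Full and partial \emph{equivalence} are the corresponding simulations in
both directions, with $B$ reversed for the second direction.

Let $\beta(x,y)$ be the disjunction of $x=P'\land y=Q'\land\phi'$ over
the base cases $P'\prec Q'\myif\phi'$, with their variables renamed
apart and left free. Quantifying these variables existentially gives a
constraint that we write $(x,y)\in\GB$.

\begin{definition}[Plain Circularities, Effective Setting]
Given a goal with constraint $\phi$, a simulation formula is
\emph{plain} if its constraint is a Boolean combination of atomic
formulae, $\phi$ and $\beta$. The setting is \emph{effective} if $M$ is
a computable model, including the symbols $\nf$, and the constraints of
the rules, of $B$ and of the goal are quantifier-free.
\end{definition}

In an effective setting, plain formulae are quantifier-free and their
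sets of instances are recursively enumerable (r.e.).

\section{Proof Systems}
\label{sec:systems}

A \emph{measure} is an integer term or the symbol $\omega$. A
\emph{guard} is a measure or the symbol $\infty$, and we put
$m<\omega<\infty$ for every integer $m$. A \emph{goal set} $G$ is a
finite set of formulae, all with $\prec$ or all with $\preceq$, each
annotated with a measure $[\mu]$. If $\mu$ is a term, the constraint of
the formula must imply $\mu\ge0$. We write $\den G$ for the set of
triples $(\rho(P),\rho(Q),\rho(\mu))$ given by the instances of the
members of $G$.

\begin{figure}[t]
\hrule
\begin{align*}
\sy{base}_k(P,Q)&\equiv\bigvee_{0\le j\le k}\exists y.\
  Q\to^jy\land(P,y)\in\GB\\
\sy{circ}^g_k(P,Q)&\equiv\bigvee_{0\le j\le k}\
  \bigvee_{P'\prec Q'\myif\phi'\,[\mu']\in G}\exists\bar v.\
  \phi'\land P=P'\land Q\to^jQ'\land\sy{prog}(\mu',g,j)
\end{align*}
\begin{gather*}
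\textsc{Axiom}\ \frac{}{\vdash^g P\prec Q\myif\phi}\quad
  \models\lnot\phi\\[1ex]
\textsc{Base}\ \frac{\vdash^g P\prec Q\myif\phi\land\lnot\chi}
  {\vdash^g P\prec Q\myif\phi}\quad
  \models\chi\Rightarrow\sy{base}_k(P,Q)\\[1ex]
\textsc{Circ}\ \frac{\vdash^g P\prec Q\myif\phi\land\lnot\chi}
  {\vdash^g P\prec Q\myif\phi}\quad
  \models\chi\Rightarrow\sy{circ}^g_k(P,Q)\\[1ex]
\textsc{Step}\ \frac{\begin{array}{l}
  \vdash^\infty r\prec Q\myif\phi\land P=l\land\psi
    \quad\mbox{for each }(l\to r\myif\psi)\in\R_L\\
  \vdash^g P\prec Q\myif\phi\land\nf(P)\end{array}}
  {\vdash^g P\prec Q\myif\phi}
\end{gather*}
\caption{\label{fig:rules}The rules, for fixed $G$, $B$ and $k$. Rewrite
rules and members of $G$ are renamed apart, and $\bar v$ lists the
variables of the member of $G$. For partial simulation, read $\preceq$
for $\prec$.}
\hrule
\end{figure}

The rules in Figure~\ref{fig:rules} depend on a \emph{bound} $k\ge1$.
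For fixed $j$, the constraint $Q\to^jy$ is obtained by unrolling the
rewrite rules $j$ times and quantifying their variables existentially.
The two systems differ only in their notion of progress:
\[
\sy{prog}(m',m,j)\equiv
\begin{cases}
m'<m & \text{for full simulation,}\\
m'<m\ \lor\ j\ge1 & \text{for partial simulation.}
\end{cases}
\]

\begin{definition}[Proofs]
We write $G,B\vdash_kG$ if each member of $G$ is derivable with its own
measure as the guard. If $\gamma$ belongs to such a $G$, we say that
$\gamma$ has a \emph{proof with bound $k$}, and we call the other
members of $G$ its \emph{circularities}. The proof is \emph{Boolean} if
all measures are $0$.
\end{definition}

Boolean proofs are the proofs of~\cite[Sect.~5]{CLB}, with $\infty$ in
the role of the guard $1$. We read those rules with two conventions.
First, symbolic steps are expressed by equations, as in~\cite{CL}, and
not by complete sets of unifiers. Both describe the same ground
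transitions. Second, the side conditions of \textsc{Base} and
\textsc{Circ} are printed in~\cite{CLB} with an implication after the
path condition of $Q$. We use a conjunction, in agreement with the
explanations and proofs given there. With an implication, two
complementary path conditions would discharge any goal.

\begin{theorem}[Soundness]
\label{thm:sound}
Every full or partial simulation formula that has a proof is valid.
\end{theorem}

\begin{theorem}[Completeness for full simulation]
\label{thm:complete}
For any two languages, $P\prec Q\myif\phi$ is valid iff $G,B\vdash_1G$,
where $G$ consists of the goal and two plain circularities:
\[
\begin{array}{l@{\qquad}l}
P\prec Q\myif\phi & [\omega],\\
x\prec Q\myif\phi\land\pth(P,t,x) & [\omega],\\
x\prec y\myif\pth(y,u,y')\land\beta(x,y') & [\len(u)].
\end{array}
\]
\end{theorem}

Here and below, the variables that a circularity introduces are fresh.
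The derivation in Theorem~\ref{thm:complete} is the same tree for every
model $M$. The theorem therefore covers the uninterpreted symbols that
encode program schemas in~\cite[Sect.~6]{CLB}: the goal holds under all
their interpretations iff the side conditions do. The next statement
locates the oracle that is needed.

\begin{proposition}
\label{prop:oracle}
In an effective setting, the side conditions in
Theorem~\ref{thm:complete} are equivalent to $\forall\exists$ sentences.
For some effective deterministic languages, no sound system whose proofs
can be checked with an oracle for the halting problem proves all valid
full simulations.
\end{proposition}

\begin{example}
\label{ex:closed}
In Figure~\ref{fig:sum}, take the base case
$\ret(a,[\,])\prec\ret(a,[\,])$, and let $\sy{sum}(i)=0+\dots+(i-1)$ be
an axiomatized symbol. After one \textsc{Step}, the goal
$C(n)\prec F(n,0,0)\myif n\ge0$ is an instance of
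\[
\ret(\sy{sum}(n+1),[\,])\prec F(n,i,\sy{sum}(i))\myif 0\le i\le n+1
\quad[n+1-i].
\]
This circularity follows by \textsc{Base} if $i=n+1$. Otherwise it
follows by \textsc{Circ}, since one step of $F$ decreases the measure.
\end{example}

\section{Proving Full Simulation with Boolean Guards}
\label{sec:bool}

We now describe what can be proved without measures.

\begin{definition}[Slowdown, $k$-Simulation]
A full simulation formula has \emph{slowdown $k$} if, for each instance
$(p,q)$ and each complete path $p\to^np'$, $q$ matches $p'$ in at most
$k(n+1)$ steps. A set $S$ of pairs is a \emph{$k$-simulation} if, for
each $(p,q)\in S$:
\begin{enumerate}
\item if $p\to p'$, then $q\to^{\le k}q'$ for some $q'$ with
  $(p',q')\in S$;
\item if $p$ is terminal, then $q$ matches $p$ in at most $k$ steps.
\end{enumerate}
\end{definition}

Neither notion refers to the constraint language. Slowdown concerns only
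results and running times.

\begin{theorem}[Power of Boolean guards]
\label{thm:bool}
Let $\gamma$ be a full simulation formula.
\begin{enumerate}
\item If $\gamma$ has a Boolean proof with bound $k$, then $\den\gamma$
  is contained in a $k$-simulation, and $\gamma$ has slowdown $k$.
\item Suppose that in each instance $(p,q)$ at least one of $p$ and $q$
  has at most one result. Then $\gamma$ has a Boolean proof with bound
  $k$ iff it has slowdown $k$.
\item Suppose that $\R_L$ or $\R_R$ is deterministic. If $\gamma$ has
  slowdown $k$, then it has a Boolean proof with bound $3k$ and at most
  two circularities, which are plain.
\item Suppose that $\R_R$ is finitely branching. Then $\gamma$ has a
  Boolean proof with bound $k$ iff $\den\gamma$ is contained in a
  $k$-simulation.
\end{enumerate}
\end{theorem}

Since $\Sigma$ is arbitrary, adding axiomatized symbols cannot circumvent
item~1. Item~2 applies whenever one of the programs is confluent, even
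if it is concurrent. Applying it in both directions gives the following.

\begin{corollary}
For deterministic languages, a full equivalence has Boolean proofs in
both directions iff it is valid and there is a constant $c$ such that,
on all terminating instances, the two running times $n$ and $n'$ satisfy
$1/c\le(n+1)/(n'+1)\le c$.
\end{corollary}

\begin{example}
The programs $f$ and $F$ both take $\Theta(n+1)$ steps, in
Figure~\ref{fig:sum} and in IMP with an unbounded stack. They are
therefore fully equivalent by Boolean proofs.
Appendix~\ref{app:examples} gives explicit circularities for $F\prec f$.
The program $C$ takes constant time, so Example~\ref{ex:closed} has no
Boolean proof. Neither has the simulation of a linear-time program by
one that takes quadratic time.
\end{example}

\begin{example}
Item~2 fails if both programs may have two results. With $v$ ranging
over $\{0,1\}$ and the base case $\sy{out}(v)\prec\sy{out}(v)$, consider
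\begin{gather*}
a(n)\to a(n-1)\myif n>0,\qquad a(0)\to\sy{out}(v),\\
b(n)\to c(n,v),\qquad c(n,v)\to c(n-1,v)\myif n>0,\qquad
c(0,v)\to\sy{out}(v).
\end{gather*}
The goal $a(n)\prec b(n)\myif n\ge0$ has slowdown $1$. A $k$-simulation
containing $(a(n),b(n))$ contains a pair $(a(0),q)$ with $b(n)\to^*q$,
and $q$ matches both results within $2k$ steps. Having both results
forces $q=b(n)$, which needs $n+2$ steps. Taking $n=2k$ shows that there
is no Boolean proof.
\end{example}

\section{Proving Partial Simulation}
\label{sec:partial}

In a partial simulation, the right program may take any number of steps
on its own. The difficulty is to describe the configurations that
diverge.

\begin{definition}[Height]
The \emph{height} of a non-diverging configuration $q$ is the ordinal
$|q|=\sup\{|q'|+1\mid q\to q'\}$. A language has \emph{height at most
$\alpha$} if $|q|<\alpha$ for all non-diverging $q$.
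\end{definition}

Finitely branching languages have height at most $\omega$. More
generally, the height is at most $\omega\cdot d$ if every path makes
fewer than $d$ visits to configurations with infinitely many successors
(Lemma~\ref{lem:height}). This allows a fixed number of choices of an
arbitrary integer, together with any number of finite choices.

\begin{theorem}[Threshold for partial simulation]
\label{thm:height}
\begin{enumerate}
\item If $\R_R$ has height at most $\omega\cdot d$ for some
  $d\in\mathbb{N}$, then every valid partial simulation has a Boolean
  proof with bound $1$ and one circularity.
\item There are effective languages, with $\R_R$ of height at most
  $\omega^2$, for which no sound system whose proofs can be checked with
  an oracle for true first-order arithmetic proves all valid partial
  simulations.
\end{enumerate}
\end{theorem}

Item~2 applies to every possible set of rules. By contrast, full
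simulation has a complete system for the same languages.

The circularity in item~1 contains quantifiers, whereas those in the
examples of~\cite{CLB} do not. To see when they can be avoided, define a
\emph{witness algorithm} for $\gamma$ as follows. It takes an instance
$(p,q)$ and a result $p'$ of $p$. It prints, one configuration at a
time, a path from $q$ that is infinite or ends in some $q'$ with
$(p',q')\in\GB$.

We also use the \emph{fuelled} right language, which has a rule
\[
\sy{fuel}(l,h)\to\sy{fuel}(r,h-1)\myif\psi\land h>0
\]
for each rule $l\to r\myif\psi$ of $\R_R$, where $\sy{fuel}$ is a new
constructor and $h$ a fresh integer variable. Its base cases are
$P'\prec\sy{fuel}(Q',h)\myif\phi'$, for each $P'\prec Q'\myif\phi'$ in
$B$, and $x\prec\sy{fuel}(y,0)\myif\nf(x)$. Thus running out of fuel
counts as success.

\begin{theorem}[Partial simulation without quantifiers]
\label{thm:plain}
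Let $\gamma$ be $P\preceq Q\myif\phi$.
\begin{enumerate}
\item In an effective setting, $\gamma$ has a proof with quantifier-free
  circularities, over some expansion of $M$ by computable functions, iff
  it has a witness algorithm. Some valid $\gamma$ has none, although
  every configuration has at most two successors.
\item If $\R_R$ is finitely branching, then $\gamma$ is valid iff the
  full simulation $P\prec\sy{fuel}(Q,h)\myif\phi\land h\ge0$ has a proof
  with bound $1$ and two plain circularities.
\end{enumerate}
\end{theorem}

\section{Related Work}
\label{sec:related}

$\bullet$~The definitions of simulation and the Boolean systems are
those of~\cite{CLB}, whose soundness theorems are the zero-measure case
of Theorem~\ref{thm:sound}. That paper also proposes termination
measures as future work. The earlier language-independent system
of~\cite{CLRR} is shown sound for deterministic languages. Reachability
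logic~\cite{APRL} is language-independent and relatively complete, for
partial correctness of a single program. Our fuelled language is the
transformation of Buruian\u{a} and Ciob\^ac\u{a}~\cite{BC}. They choose
enough fuel to prove termination, while we quantify over all amounts in
order to capture divergence. Rewriting induction~\cite{FKN,HK} is
another approach to equivalence in constrained rewriting, based on
well-founded orders on terms.

$\bullet$~Measures that limit stuttering are standard in simulation
proofs~\cite{Namjoshi,Leroy}. Bounded stuttering is known to be
restrictive~\cite{TransfiniteIris}, and early choices are a classical
obstacle to forward simulation~\cite{AL}. Theorem~\ref{thm:bool} adds
converses: under its hypotheses, a bound on running times is the only
obstacle to a Boolean proof.

$\bullet$~The closest completeness results concern $\forall\exists$
properties. Nagasamudram, Banerjee and Naumann~\cite{NBN} prove Cook
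completeness and alignment completeness for a relational logic of
guarded commands. They use variants on the right, and the left-first
alignment that we use in Theorem~\ref{thm:complete}. Unno, Terauchi and
Koskinen~\cite{UTK} give sound and complete constraint encodings of
termination-sensitive and termination-insensitive generalized
non-interference, which have the shapes of full and partial simulation.
In both works, completeness allows arbitrary sets as assertions. Our
circularities are formulae, and Theorems~\ref{thm:height}
and~\ref{thm:plain} show that this makes a difference for partial
simulation. Correnson, Zeng and Hofmann~\cite{CZH} give a complete
coinductive system for a different property, relative trace equality.

$\bullet$~For Hoare logic, it is known that r.e.\ assertions~\cite{ABM}
and existential fixed-point assertions~\cite{BG} suffice. Plain
circularities play the same role here. The circularity in
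Theorem~\ref{thm:height} contains a recurrent set in the sense
of~\cite{Gupta}. Termination under unrestricted countable nondeterminism
is known not to be arithmetical~\cite{AP}. Our threshold rests on the
correspondence between ordinal ranks and quantifier alternations that is
familiar from computable structure theory~\cite{AK}.

\section{Conclusion and Future Work}
\label{sec:concl}

With measures as guards, circular proofs of full simulation are
relatively complete for all finite top-most LCTRSs with integers. With
Boolean guards, they capture linear slowdown when one program has at
most one result. For partial simulation, relative completeness holds for
every height bound below $\omega^2$ and can fail at $\omega^2$.

These results concern the existence of proofs, and we have not
implemented the new rules. The generic circularities leave the hard work
to the constraint oracle, so finding circularities that an SMT solver
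can handle remains a separate problem. We also leave open a semantic
description of Boolean provability for full simulation when the right
language branches infinitely and both programs have several results.

\appendix

\section{Proofs}
\label{app:proofs}

We use K\H{o}nig's lemma and three facts from computability
theory~\cite{Soare}.
\begin{description}
\item[(F1)] The set of indices of total computable functions is not
  r.e.\ relative to the halting problem.
\item[(F2)] For any set $A$, the set of oracle machines that do not halt
  on empty input with oracle $A$ is not r.e.\ relative to $A$.
\item[(F3)] (Kleene) Some infinite primitive recursive binary tree has
  no computable infinite path.
\end{description}
If the proofs of a system are finite objects that can be checked with
oracle $A$, then its provable formulae are r.e.\ relative to $A$.

The first two lemmas translate between derivations and ground
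configurations.

\begin{lemma}
\label{lem:read}
Let $G,B\vdash_kG$, let $(p_0,q,m)\in\den G$, and let
$p_0\to\dots\to p_n$ be a complete path. Then one of the following
holds:
\begin{description}
\item[(A)] $q$ matches $p_n$ in at most $k$ steps;
\item[(B)] there are $i\le n$, $j\le k$ and $(p_i,q',m')\in\den G$ such
  that $q\to^jq'$, and $i\ge1$ or $\sy{prog}(m',m,j)$.
\end{description}
\end{lemma}
\begin{proof}
We prove the conclusion for every derivable sequent with data
$g,P,Q,\phi$ and every $\rho\models\phi$, where $p_0=\rho(P)$,
$q=\rho(Q)$ and $m=\rho(g)$. The proof is by induction on the
derivation.

\textsc{Axiom}. There is no such $\rho$.

\textsc{Base}. If $\rho\not\models\chi$, apply the induction hypothesis.
Otherwise $q$ matches $p_0$ in at most $k$ steps. Then $p_0$ is
terminal, so $n=0$ and (A) holds.

\textsc{Circ}. If $\rho\not\models\chi$, apply the induction hypothesis.
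Otherwise (B) holds with $i=0$.

\textsc{Step}. If $n=0$, apply the induction hypothesis to the last
premise. Otherwise $p_0\to p_1$ is an instance of a rule
$l\to r\myif\psi$. Changing $\rho$ on the fresh variables of this rule
gives a valuation that satisfies the constraint of the corresponding
premise and maps $r$ to $p_1$ and $Q$ to $q$. The induction hypothesis
for $p_1\to\dots\to p_n$ yields (A), or (B) with $i\ge1$. \qed
\end{proof}

\begin{lemma}
\label{lem:build}
We have $G,B\vdash_kG$ if each $(p,q,m)\in\den G$ satisfies:
\begin{description}
\item[(i)] if $p\to p'$, there is $(p',q',m')\in\den G$ with
  $q\to^{\le k}q'$;
\item[(ii)] if $p$ is terminal, then $q$ matches $p$ in at most $k$
  steps, or there are $j\le k$ and $(p,q',m')\in\den G$ with $q\to^jq'$
  and $\sy{prog}(m',m,j)$.
\end{description}
In particular, if the instances of finitely many full simulation
formulae together form a $k$-simulation, these formulae form a Boolean
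proof with bound $k$.
\end{lemma}
\begin{proof}
Apply \textsc{Step} to a member of $G$. In each premise with guard
$\infty$, apply \textsc{Circ} with the whole constraint as $\chi$, and
then \textsc{Axiom}. The side condition of \textsc{Circ} holds by~(i).
In the last premise, apply \textsc{Base} with $\chi=\sy{base}_k(P,Q)$,
then \textsc{Circ} with the whole remaining constraint as $\chi$, and
then \textsc{Axiom}. The side condition of \textsc{Circ} holds by~(ii).
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:sound}]
Let $(p_0,q,m)\in\den G$ and let $p_0\to\dots\to p_n$ be complete. Apply
Lemma~\ref{lem:read} repeatedly. After a round of type (B), continue
with $(p_i,q',m')$ and the suffix of the path from $p_i$. The right-hand
steps of all rounds form a path from $q$. If a round of type (A) occurs,
then $q$ matches $p_n$.

Otherwise there are infinitely many rounds. At most $n$ of them have
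$i\ge1$, so from some point on all satisfy $\sy{prog}$. A measure in
$\mathbb{N}\cup\{\omega\}$ cannot decrease forever. For full simulation
this is a contradiction. For partial simulation it shows that infinitely
many rounds have $j\ge1$, so the path from $q$ is infinite. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:complete}]
One direction is Theorem~\ref{thm:sound}. For the other, assume that the
goal is valid, and let $C_1$ and $C_2$ be the sets of triples denoted by
the two circularities. Then $C_1$ consists of the triples $(p,q,\omega)$
such that $p_0\to^*p$ for some instance $(p_0,q)$ of the goal. It
contains the triples of the goal. The set $C_2$ consists of the triples
$(p,q,\ell)$ such that $q$ matches $p$ in $\ell$ steps. We check
Lemma~\ref{lem:build}.

The set $C_1$ is closed under left steps, which gives~(i) for its
members. If $(p,q,\omega)\in C_1$ and $p$ is terminal, validity gives
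$(p,q,\ell)\in C_2$ for some $\ell<\omega$. So~(ii) holds with $j=0$.

If $(p,q,\ell)\in C_2$, then $p$ is terminal and (i) is vacuous. If
$\ell=0$, then $(p,q)\in\GB$. Otherwise $(p,q',\ell-1)\in C_2$ for some
successor $q'$ of $q$. In both cases~(ii) holds. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:oracle}]
In the derivation of Lemma~\ref{lem:build}, the side conditions of
\textsc{Axiom} and \textsc{Base} are tautologies. Those of \textsc{Circ}
have the form $\theta\Rightarrow\sy{circ}$ or
$\theta\land\lnot\sy{base}\Rightarrow\sy{circ}$. Here $\theta$ is
quantifier-free, and $\sy{base}$ and $\sy{circ}$ are existential. Their
universal closures are thus equivalent to $\forall\exists$ sentences.

For the second claim, let $\R_L$ have one configuration $\sy{stop}$ and
no rules. Let $\R_R$ describe a universal counter machine, with one rule
per branch of an instruction, whose halting instruction rewrites to
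$\sy{halt}$. Let $Q_e(n)$ be its initial configuration for the index $e$
and the input $n$, and take the base case $\sy{stop}\prec\sy{halt}$.
Then $\sy{stop}\prec Q_e(n)\myif n\ge0$ is valid iff $e$ is the index of
a total function. Now apply~(F1). \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:bool}]
\emph{Item 1.} Let $G$ be the goal set of the proof. Call $(p,q)$
\emph{near} if $(p,q',0)\in\den G$ for some $q'$ with $q\to^{\le k}q'$.
Let $S$ be the set of pairs $(p_0,q)$ such that, for every complete path
$p_0\to\dots\to p_n$, either $q$ matches $p_n$ in at most $k$ steps or
$(p_i,q)$ is near for some $i\ge1$. As $\sy{prog}(0,0,j)$ is false,
Lemma~\ref{lem:read} shows that $S$ contains all instances of members
of $G$.

Let $(p,q)\in S$. If $p$ is terminal, the path of length $0$ shows that
$q$ matches $p$ in at most $k$ steps. Now let $p\to p'$. If $(p',q)$ is
near, at most $k$ steps of $q$ lead to a pair in $S$. If it is not,
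prefixing $p$ to each complete path from $p'$ shows that $(p',q)\in S$.
Hence $S$ is a $k$-simulation. Along a complete path of length $n$, it
provides $n+1$ consecutive right-hand segments of length at most $k$,
which gives slowdown $k$.

In the other items, the necessity of each condition follows from item~1.
For sufficiency, by Lemma~\ref{lem:build}, we need circularities whose
instances include $\den\gamma$ and form a simulation with the stated
bound. Let $\gamma$ be $P\prec Q\myif\phi$.

\emph{Item 2.} Let $U$ be the set of instances of
\begin{align*}
x\prec y\myif{}&\pth(y,u,y')\land\forall t,x'.\
  \big(\pth(x,t,x')\land\nf(x')\Rightarrow{}\\
&\qquad(x',y')\in\GB\land\len(u)\le k(\len(t)+1)\big).
\end{align*}
So $(p,q)\in U$ iff there is one path $q\to^\ell q'$ such that every
complete path $p\to^np'$ has $(p',q')\in\GB$ and $\ell\le k(n+1)$.

Let $(p,q)\in\den\gamma$. If $p$ has no result, take $\ell=0$. Otherwise
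take a shortest complete path $p\to^{n_0}p'$, and by slowdown a path
$q\to^\ell q'$ with $(p',q')\in\GB$ and $\ell\le k(n_0+1)$. The bound on
$\ell$ then holds for all complete paths from $p$. Let $p''$ be any
result of $p$. If $p$ has only one result, then $p''=p'$. If $q$ has
only one, then the result of $q$ that matches $p''$ is $q'$. In both
cases $(p'',q')\in\GB$. Hence $\den\gamma\subseteq U$.

Let $(p,q)\in U$, witnessed by $q\to^\ell q'$. If $p$ is terminal, the
case $n=0$ gives $(p,q')\in\GB$ and $\ell\le k$. If $p\to p_1$, advance
$q$ by $\min(\ell,k)$ steps along the witness. A complete path of length
$n$ from $p_1$ extends to one of length $n+1$ from $p$ with the same
end, so $\ell-\min(\ell,k)\le k(n+1)$. The rest of the witness thus
shows that the new pair is in $U$. Hence $U$ is a $k$-simulation.

\emph{Item 3, $\R_R$ deterministic.} Use the circularity
\[
x\prec y\myif\phi\land\pth(P,t,x)\land\pth(Q,u,y)\land
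  \big(\len(u)=k\cdot\len(t)\lor\nf(y)\big).
\]
Empty traces give $\den\gamma$. After a left step, extend the right path
by $k$ steps, stopping early at a terminal configuration. This preserves
the constraint.

Now let $(p,q)\in\den\gamma$ and let $p\to^np'$ be complete. Let
$q\to^jq_j$, where $j=kn$ or $q_j$ is terminal. By slowdown, $q$ matches
$p'$ along a path of length $\ell\le k(n+1)$. By determinism, $q_j$ is
at position $j$ of that path. So $j=\ell$ or $j=kn\ge\ell-k$, and $q_j$
matches $p'$ in at most $k$ steps. The instances therefore form a
$k$-simulation, and hence a $3k$-simulation.

\emph{Item 3, $\R_L$ deterministic.} The right program waits until half
of the left run is over. Let $W$ and $E$ be the sets of instances of
\begin{align*}
x\prec Q\myif{}&\phi\land\pth(P,t,x)\land\pth(x,t',x')\land
  \len(t')=\len(t),\\
x\prec y\myif{}&\pth(x,t,x')\land\pth(y,u,y')\land\beta(x',y')\land
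  \len(u)\le3k(\len(t)+1).
\end{align*}
Empty traces give $\den\gamma\subseteq W$.

Let $(p,q)\in E$, witnessed by paths of lengths $m$ and
$\ell\le3k(m+1)$. If $p$ is terminal, then $m=0$ and $q$ matches $p$ in
at most $3k$ steps. Otherwise $m\ge1$, since the left witness ends in a
terminal configuration, and the only step of $p$ follows that witness.
Advancing $q$ by $\min(\ell,3k)$ steps along the right witness gives a
pair in $E$.

A pair in $W$ has the form $(p_i,q)$. Here $(p_0,q)\in\den\gamma$, the
unique maximal path $p_0\to p_1\to\cdots$ has length $N\le\infty$, and
$2i\le N$. If $p_i$ is terminal, then $i=N=0$, and $q$ matches $p_0$ in
at most $k$ steps. Otherwise the only successor of $p_i$ is $p_{i+1}$.
If $2(i+1)\le N$, then $(p_{i+1},q)\in W$. If not, $N\le2i+1$ is finite,
and the remaining length $m=N-i-1$ satisfies $i\le m+1$. Hence
$N+1=m+i+2\le3(m+1)$. By slowdown, $q$ matches $p_N$ in at most
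$3k(m+1)$ steps, so $(p_{i+1},q)\in E$. Thus $W\cup E$ is a
$3k$-simulation.

\emph{Item 4.} Call a finite list $Z$ of triples a \emph{refutation} if
it satisfies
\begin{align*}
\sy{ref}(Z)\equiv{}&\forall x,y,n.\ \sy{mem}(x,y,n,Z)\Rightarrow
  n\ge0\land\Big[\big(\nf(x)\land\lnot\sy{base}_k(x,y)\big)\lor{}\\
&\quad\exists x'.\ x\to x'\land\forall y'.\,\big(y\to^{\le k}y'
  \Rightarrow\exists n'<n.\ \sy{mem}(x',y',n',Z)\big)\Big].
\end{align*}
Let $S$ be the set of instances of
\[
x\prec y\myif\lnot\exists Z,n.\ \big(\sy{ref}(Z)\land\sy{mem}(x,y,n,Z)\big).
\]
By induction on $n$, if $(p,q,n)$ occurs in a refutation, then $(p,q)$
belongs to no $k$-simulation. So $S$ contains every $k$-simulation, and
hence $\den\gamma$.

It remains to show that $S$ is a $k$-simulation. Let $(p,q)\in S$. If
$p$ is terminal and $q$ does not match it within $k$ steps, then
$[(p,q,0)]$ is a refutation, a contradiction. Suppose that $p\to p'$ and
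that $(p',q')\notin S$ whenever $q\to^{\le k}q'$. By finite branching,
there are finitely many such $q'$. Concatenate refutations for the pairs
$(p',q')$ and add $(p,q,n)$, with $n$ larger than all their third
components. The result is a refutation, again a contradiction. \qed
\end{proof}

For partial simulation, define constraints $D_e$ by
$D_0(y)\equiv\mathit{true}$ and
\[
D_{e+1}(y)\equiv\forall h\,\exists u,y'.\
  \pth(y,u,y')\land\len(u)\ge h\land D_e(y').
\]

\begin{lemma}
\label{lem:height}
\begin{enumerate}
\item In a language of height at most $\omega\cdot d$, $D_d(q)$ holds
  iff $q$ diverges.
\item If $q$ does not diverge and each path from $q$ makes at most $c$
  visits to configurations with infinitely many successors, then
  $|q|<\omega\cdot(c+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By induction on $e$, every diverging configuration satisfies $D_e$.
We show, also by induction on $e$, that $D_e(q)$ implies
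$|q|\ge\omega\cdot e$ for non-diverging $q$. If $D_{e+1}(q)$ holds, then
for each $h\in\mathbb{N}$ a path of length at least $h$ leads from $q$
to a configuration of height at least $\omega\cdot e$. So
$|q|\ge\omega\cdot e+h$ for all $h$, as required. For $e=d$, the height
bound excludes all non-diverging $q$.

2. Use induction on $|q|$. If $q$ has finitely many successors, their
heights are below the limit ordinal $\omega\cdot(c+1)$, and so is $|q|$.
Otherwise $c\ge1$, all successors have height below $\omega\cdot c$, and
$|q|\le\omega\cdot c$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:height}]
\emph{Item 1.} Use the circularity
\begin{align*}
x\preceq y\myif{}&D_d(y)\lor\forall t,x'.\
  \big(\pth(x,t,x')\land\nf(x')\Rightarrow{}\\
&\qquad\exists u,y'.\ \pth(y,u,y')\land(x',y')\in\GB\big).
\end{align*}
By Lemma~\ref{lem:height}, its instances are the pairs $(p,q)$ such that
$q$ diverges or matches every result of $p$. They include the instances
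of any valid goal. Condition~(i) of Lemma~\ref{lem:build} holds with
$q'=q$, since the results of a successor of $p$ are results of $p$.
For~(ii), let $p$ be terminal and $(p,q)\notin\GB$. Then $q$ has a
successor that diverges or matches $p$, and we take $j=1$.

\emph{Item 2.} A \emph{state} is a pair $(i,\Gamma)$, where
$i\in\mathbb{N}$ and $\Gamma$ is a finite set of prenex sentences of
arithmetic. It is terminal if $\Gamma$ contains a false quantifier-free
sentence. Otherwise its successors are the states $(i+1,\Gamma')$, where
$\Gamma'$ is obtained by adding to $\Gamma$:
\begin{itemize}
\item $\theta(0),\dots,\theta(i)$, for each $\forall x.\theta(x)$ in
  $\Gamma$;
\item one freely chosen instance $\theta(a)$, for each
  $\exists x.\theta(x)$ in $\Gamma$.
\end{itemize}
Code states by integers $s$ and the choices by an integer $w$. Then
$\R_R$ is the single rule
$\sy{cfg}(s)\to\sy{cfg}(\sy{next}(s,w))\myif\sy{ok}(s)$, where
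$\sy{ok}(s)$ says that $s$ codes a non-terminal state. The functions
$\sy{next}$ and $\sy{ok}$ are primitive recursive, so they can be
axiomatized, and $\nf$ is computable. Let $\R_L$ have one configuration
$\sy{stop}$ and no rules, and let $B=\emptyset$.

If all sentences of $\Gamma$ are true, choosing true instances preserves
this property, so the state diverges. Suppose instead that $\Gamma$
contains a false sentence $\sigma$ with $c$ quantifiers. We show by
induction on $c$ that the state does not diverge and has height below
$\omega\cdot(c+1)$.
\begin{itemize}
\item If $c=0$, the state is terminal.
\item If $\sigma$ is $\exists x.\theta(x)$, every successor contains a
  false sentence with $c-1$ quantifiers. So the height is at most
  $\omega\cdot c$.
\item If $\sigma$ is $\forall x.\theta(x)$, choose $j$ with $\theta(j)$
  false. Sentences are never removed, so every state reached in $j+1$
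  steps contains $\theta(j)$. So the height is at most
  $\omega\cdot c+j$.
\end{itemize}
Hence $\R_R$ has height at most $\omega^2$, and $(0,\{\sigma\})$
diverges iff $\sigma$ is true.

Enumerate the sentences of arithmetic as $\theta_0,\theta_1,\dots$, and
let $A=\{i\mid\theta_i\text{ is true}\}$. For an oracle machine $e$ and
a number $n$ coding a finite binary string $\tau$ and a time bound, we
define a sentence $\sigma_{e,n}$. If $e$ halts on empty input within
that time, with all its queries answered by $\tau$, then $\sigma_{e,n}$
is a prenex form of
\[
\bigvee_{\tau(i)=1}\lnot\theta_i\ \lor\bigvee_{\tau(i)=0}\theta_i.
\]
This sentence is true iff $\tau$ is not an initial segment of the
characteristic sequence of $A$. In all other cases, $\sigma_{e,n}$ is
$0=0$. Thus all $\sigma_{e,n}$ with $n\ge0$ are true iff $e$ does not
halt with oracle $A$.

Let the primitive recursive symbol $\sy{start}(e,n)$ return the code of
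$(0,\{\sigma_{e,n}\})$. For each constant $e$, the goal
\[
\sy{stop}\preceq\sy{cfg}(\sy{start}(e,n))\myif n\ge0
\]
is valid iff $e$ does not halt with oracle $A$. By~(F2), the valid goals
are not r.e.\ relative to $A$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:plain}]
\emph{Item 1.} Suppose that $\gamma$ has such a proof, with goal set
$G$. Then $\den G$, $\GB$ and both transition relations are r.e. Given
$p$, $q$ and $p'$, search for a path from $p$ to $p'$ and for an $m$
with $(p,q,m)\in\den G$. Then carry out the rounds in the proof of
Theorem~\ref{thm:sound}, printing the right-hand path. Conditions (A)
and (B) are semi-decidable and one of them holds, so a parallel search
completes each round. That proof applies to any choice of rounds, so
this is a witness algorithm.

Conversely, suppose that there is a witness algorithm. For each
$(p,q)\in\den\gamma$, put into $S$ the pairs $(p'',q)$ with
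$p\to^*p''$. Also put into $S$ the pairs $(p',q'')$ such that $p'$ is a
result of $p$ and $q''$ is printed on input $p,q,p'$. The set $S$ is
r.e., so it is the set of instances of $x\preceq y\myif e(x,y,n)$ for
some computable predicate $e$. It contains $\den\gamma$ and is closed
under left steps. A pair in $S$ with a terminal left component is of the
second kind, because $q$ is printed first. Either that pair is in $\GB$,
or the next printed configuration gives a pair in $S$.
Lemma~\ref{lem:build} now yields a Boolean proof with bound $1$.

For the last claim, let $T$ be the tree of~(F3). Code a binary string by
the integer whose binary notation is $1$ followed by that string. Let
$\R_R$ have the rules $\sy{node}(s)\to\sy{node}(2s+b)\myif T(2s+b)$ for
$b=0$ and $b=1$. Let $\R_L$ have only the terminal configuration
$\sy{stop}$, and let $B=\emptyset$. By K\H{o}nig's lemma,
$\sy{stop}\preceq\sy{node}(1)$ is valid. A witness algorithm would
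compute an infinite path of $T$.

\emph{Item 2.} By Theorems~\ref{thm:sound} and~\ref{thm:complete}, it is
enough to show that $\gamma$ is valid iff the fuelled goal is. Fix
$(p,q)\in\den\gamma$ and a result $p'$ of $p$. For $h\ge0$,
$\sy{fuel}(q,h)$ matches $p'$ iff
\begin{equation}
\label{eq:fuel}
q\text{ matches $p'$ in at most $h$ steps, or some path from $q$ has
length $h$.}
\end{equation}
If $q$ diverges, \eqref{eq:fuel} holds for all $h$. If $q$ matches $p'$
in $\ell$ steps, the first alternative holds for $h\ge\ell$ and the
second for $h<\ell$. Conversely, suppose that \eqref{eq:fuel} holds for
all $h$ and that $q$ does not match $p'$. Then paths of every length
start in $q$, so $q$ diverges by K\H{o}nig's lemma. \qed
\end{proof}

\section{Example of a Boolean Proof}
\label{app:examples}

We prove $F(n,0,0)\prec f(n,[\,])\myif n\ge0$ for the rules of
Figure~\ref{fig:sum}, with bound $2$ and the base case of
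Example~\ref{ex:closed}. Following~\cite{CLB}, let $\sy{reduce}(i,n)$ be
the stack $[i,i+1,\dots,n]$, which is empty if $i>n$. The circularities
are
\begin{align}
F(n,i,\sy{sum}(i))&\prec f(n-2i,\sy{reduce}(n-2i+1,n))
  \myif 0\le2i\le n,\label{eq:down}\\
F(n,i,\sy{sum}(i))&\prec\ret(\sy{sum}(j),\sy{reduce}(j,n))
  \myif j=2i-n\land1\le j\le n.\label{eq:up}
\end{align}
The goal is the case $i=0$ of~\eqref{eq:down} and has the same
derivation. Both constraints imply $0\le i\le n$, so \textsc{Step} takes
the left side to $F(n,i+1,\sy{sum}(i+1))$ and enables \textsc{Circ}.

For~\eqref{eq:down}, there are four cases.
\begin{itemize}
\item If $n-2i\ge2$, two right steps give~\eqref{eq:down} for $i+1$.
\item If $n-2i=1$, two right steps give $\ret(0,\sy{reduce}(1,n))$,
  which is~\eqref{eq:up} for $i+1$ and $j=1$.
\item If $n=2i>0$, two right steps give $\ret(1,\sy{reduce}(2,n))$,
  which is~\eqref{eq:up} for $i+1$ and $j=2$.
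\item If $n=0$, a second \textsc{Step} gives $\ret(0,[\,])$, which the
  right side reaches in one step. Then \textsc{Base} applies.
\end{itemize}

For~\eqref{eq:up}, note that $j$ and $n$ have the same parity. If $j<n$,
two right steps give~\eqref{eq:up} for $i+1$ and $j+2$. If $j=n$, then
$i=n$. A second \textsc{Step} gives $\ret(\sy{sum}(n+1),[\,])$, which
the right side reaches in one step, and \textsc{Base} applies.

\end{document}
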